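# Ex-Post Proportional Fairness in Strategyproof Obnoxious Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the placement of an obnoxious facility on the unit interval, where each of $n$ agents has utility equal to its distance from the facility. Deterministic strategyproof mechanisms cannot approximate the proportional fairness axioms for this problem, and the known randomized mechanisms satisfy them only in expectation. We determine which axioms can be guaranteed with probability one, up to a constant factor, under strategyproofness in expectation. Individual Fair Share can be guaranteed: we construct a mechanism that always keeps the facility at distance $\Omega(1/n)$ from every agent. It also gives each agent an arbitrarily large fraction of its expected utility under the mechanism of Cheng, Yu and Zhang, with the hidden constant depending on that fraction. Unanimous Fair Share cannot be guaranteed: every mechanism that is strategyproof in expectation loses a factor $\Omega(\log n)$.

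## 1 Introduction

In the *obnoxious facility location problem*, agents report positions in $[0,1]$, and a mechanism chooses a site for a facility that all of them want far away. Lam, Aziz, Li, Ramezani and Walsh [11] introduced proportional fairness axioms for this problem. Their $\alpha$-Individual Fair Share (IFS) entitles each agent to distance $1/(\alpha n)$. Their $\alpha$-Unanimous Fair Share (UFS) entitles $k$ agents at one point to distance $k/(\alpha n)$. Both can always be met with $\alpha=2$, but no deterministic strategyproof mechanism meets either for any finite $\alpha$. Lam et al. therefore turn to lotteries and require the axioms in expectation.

This gives little protection once the facility is built. Take two agents, at $0$ and $1$. Both strategyproof mechanisms in [11] flip a coin between the endpoints. They satisfy 2-UFS in expectation, yet they build the facility on top of an agent with probability one.

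We ask whether a mechanism can be strategyproof in expectation while *every* outcome it may draw is fair. Each report then acts as a veto over its surroundings, and no agent may gain by casting that veto elsewhere.

**Contributions**

- We construct a mechanism that is strategyproof in expectation and satisfies $O(1)$-IFS ex post (Theorem 1). To our knowledge, no positive ex-post distance guarantee was known under strategyproofness.
- The guarantee costs almost nothing ex ante. For each $\epsilon\in(0,1]$, we obtain $O(\epsilon^{-4})$-IFS ex post together with $2(1+\epsilon)$-UFS in expectation and a $\frac32(1+\epsilon)$-approximation of utilitarian welfare (Corollary 1).
- We prove that strategyproofness in expectation and ex-post $\alpha$-UFS force $\alpha>(\ln n)/16$ (Theorem 2). The proof assumes neither anonymity nor continuity.

In [11], IFS and UFS have the same existence threshold and the same deterministic utilitarian price of fairness. Our results separate them by an unbounded factor (Table 1). Our constant for IFS is very large, and we do not determine the exact growth rate for UFS.

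| | Deterministic [11] | Fair in expectation [11] | Fair ex post |
|---|---|---|---|
| IFS | Incompatible | 2 | $\Theta(1)$ (Thm. 1) |
| UFS | Incompatible | 2 | $\Omega(\log n)$ (Thm. 2), $O(n)$ |

*Table 1: The best factor $\alpha$ under strategyproofness (in expectation for the last two columns).*

**Related Work**

Cheng, Yu and Zhang [7] gave a randomized strategyproof $\frac32$-approximation of utilitarian welfare. Ibara and Nagamochi [10] and Feigenbaum and Sethuraman [8] characterized the deterministic strategyproof mechanisms. The closest work on realized distances concerns the expected minimum distance, for which Chan, Lin and Wang [6] give an $O(\sqrt n)$-approximation. That objective allows outcomes arbitrarily close to an agent. For a desirable facility, proportional fairness was studied in [1], and its ex-post side is discussed in [2].

Combining ex-ante and ex-post fairness is the "best of both worlds" approach to fair division [9]. Babaioff, Ezra and Feige [3] asked whether truthfulness in expectation is compatible with a constant ex-post share of indivisible goods; see [4, 13] for recent answers. We study the corresponding question for a public bad.

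Our mechanism uses a capped recursion similar to Lindley's queueing recursion [12]. The lower bound starts from the standard envelope formula [14]. Its use of mixed differences resembles classical arguments against budget balance, such as Walker's [15]. Ex-ante and ex-post objectives for a desirable facility are compared in [5].

## 2 Model

There are $n\ge2$ agents, with locations $x=(x_1,\dots,x_n)\in[0,1]^n$. A mechanism maps each reported profile $x$ to the distribution of a facility location $Y(x)\in[0,1]$. Agent $i$ has utility $|Y-x_i|$, and utilitarian welfare is the sum of utilities.

A mechanism is *strategyproof in expectation* if, for all $x$, $i$ and $x_i'$,
$$\mathbb E|Y(x)-x_i|\ \ge\ \mathbb E|Y(x_i',x_{-i})-x_i|.$$
From now on we simply say *strategyproof*. We write $z^+=\max(z,0)$.

## 3 Ex-Post Proportional Fairness Axioms

**Definition 1.** A mechanism satisfies *$\alpha$-UFS ex post* if, for every profile $x$ and every set $S$ of agents with a common location $s$, with probability one
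$$|Y(x)-s|\ge \frac{|S|}{\alpha n}.$$
It satisfies *$\alpha$-IFS ex post* if this holds whenever $|S|=1$.

The axioms *in expectation* replace the distance by its mean. The stronger axiom $\alpha$-Proportional Fairness (PF) of [11] gives distance $|S|/(\alpha n)-r$ to each member of any set $S$ of diameter $r$. Thus $\alpha$-PF implies $\alpha$-UFS, and $\alpha$-IFS implies $\alpha n$-PF.

Some loss beyond the existence threshold $\alpha=2$ is unavoidable.

**Proposition 1.** *For $n=2$, no strategyproof mechanism satisfies 2-IFS ex post.*

*Proof.* The profile $(0.24,0.72)$ forces $Y\ge0.97$, and $(0.28,0.76)$ forces $Y\le0.03$. At $(0.28,0.72)$, each agent can therefore secure utility $0.69$ by misreporting. But the two utilities always sum to at most $1$. ∎

## 4 Individual Fair Share

Call $p:\{0,\dots,n\}\to[0,1]$ *regular* if
$$p(k)+p(n-k)=1\qquad\text{and}\qquad 0\le p(k+1)-p(k)\le 2/n.$$
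The *endpoint mechanism* $f_p$ counts the number $K$ of reports in $(\frac12,1]$. It returns $0$ with probability $p(K)$ and returns $1$ otherwise.

**Theorem 1.** *For every $\epsilon\in(0,1]$ there is $\alpha=O(\epsilon^{-4})$ with the following property. For every $n$ and every regular $p$, some anonymous strategyproof mechanism satisfies $\alpha$-IFS ex post and gives each agent, at each profile, at least a $1/(1+\epsilon)$ fraction of its expected utility under $f_p$.*

The mechanism of [7] is $f_p$ for
$$p(k)=\frac{2v-v^2}{1+2v-2v^2},\qquad v=k/n.$$
This function has the required symmetry. Its derivative in $v$ is $(2-2v+2v^2)/(1+2v-2v^2)^2\in(0,2]$, so it is regular. That mechanism is a $\frac32$-approximation of utilitarian welfare [7] and satisfies 2-UFS in expectation [11]. Hence we obtain the following.

**Corollary 1.** *For every $\epsilon\in(0,1]$, some strategyproof mechanism satisfies $O(\epsilon^{-4})$-IFS ex post and $2(1+\epsilon)$-UFS in expectation, and is a $\frac32(1+\epsilon)$-approximation of utilitarian welfare.*

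For intuition, cut the domain into equal cells and choose the centre of an empty cell uniformly at random. As long as reports occupy distinct cells, every agent deletes one cell, and it does best by deleting its own. An agent who shares a cell, however, can spend its veto elsewhere. We will reweight the empty cells to remove this incentive exactly.

### 4.1 A Sufficient Condition for Strategyproofness

Rescale the domain to $[0,2M]$ for an integer $M$. Cell $c$ is $(c-1,c]$, with $0$ included in cell $1$. Let $n_c$ be the number of reports in cell $c$, and let $o_c=\mathbf 1[n_c>0]$.

**Lemma 1.** *Fix $T>0$. Suppose that numbers $a_c,b_c$, for $0\le c\le2M+1$, are assigned to each profile and satisfy the following.*

1. *The number $a_c$ depends only on $(n_k)_{k>c}$ and does not increase when an agent enters those cells from the others. The same holds for $b_c$ and $(n_k)_{k<c}$.*
2. *We have $b_0-a_0=-T$ and $b_{2M+1}-a_{2M+1}=T$. Also $\mu_c:=(b_{c+1}-a_{c+1})-(b_c-a_c)\ge0$ for $0\le c\le 2M$.*
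3. *The sum $\sum_{c=1}^{2M}(a_c+b_c)$ is the same at all profiles.*

*Then choosing each integer $c$ with probability $\mu_c/(2T)$ is strategyproof.*

*Proof.* Regard $a$ and $b$ as step functions on the cells, and put
$$\Phi(t)=\int_0^t b+\int_t^{2M}a.$$
Both $\Phi(t)$ and $T\,\mathbb E|Y-t|$ have slope $b_c-a_c$ on cell $c$, so they differ by a constant. Adding their values at $0$ and $2M$ and using condition 3 shows that this constant is independent of the profile.

If $t$ lies in cell $c_0$, then $\Phi(t)$ is a nonnegative combination of the $b_c$ with $c\le c_0$ and the $a_c$ with $c\ge c_0$. By condition 1, none of these increases when an agent at $t$ misreports. ∎

### 4.2 A Correction Lemma

Condition 3 requires an exact total, although each sequence sees only one side of the profile. The next lemma provides a sequence with a prescribed sum that pauses at unforeseen times. It is proved in Appendix A.

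**Lemma 2.** *Let $J\ge24n$ be an integer, let $\beta,W\in\mathbb R$, and put $\sigma=|\beta|+|W|/J$. Suppose that at most $n$ of the steps $t=0,1,\dots$ are blocked. There is a rule defining $q_t$, linear in $(\beta,W)$ and depending only on which steps before $t$ are blocked, such that:*

1. *$q_0=\beta$, $q_t=0$ for $t\ge2J$, and $\sum_{t\ge0}q_t=W$;*
2. *$q_{t+1}=q_t$ if step $t$ is blocked;*
3. *$|q_t|\le136\sigma$ and $|q_{t+1}-q_t|\le 68\sigma/J$;*
4. *blocking one more step, with at most $n$ blocked in total, changes each $q_t$ by at most $2000\sigma/J$.*

### 4.3 The Mechanism

Set
$$\rho=\lceil17/\epsilon\rceil,\quad \lambda=17000\rho,\quad J=\lambda^2n,\quad L=4J,\quad M=\rho L,\quad T=2L+\tfrac12(\lambda n+\rho J).$$
Only the first and last $L$ cells receive probability. We describe the left half. A prime denotes the same quantity computed from the reversed vector $(n_{2M},\dots,n_1)$.

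Let $K$ be the number of reports in the right half, so that $K'=n-K$. For integers $d$, let
$$\omega(d)=\min(1,d^+/n),\qquad H(d)=\sum_{i\le d}\omega(i).$$
For $0\le c\le L$, define
$$d_c=c-2(n_1+\dots+n_c),\qquad e_c=\omega(d_c),\qquad B_c=e_c(1-o_c),$$
so that $e_0=B_0=0$. Since $n$ is known, $d_c$ can be computed from either side of the point $c$. Note that $e_c=1$ for $c\ge3n$.

**Two-Sweep mechanism**

1. For $0\le c\le M$, let $b_c=\sum_{1\le k\le\min(c-1,L)}(e_k+B_k)$. Put $\beta=2L-b_M$.
2. Let $R_L=\lambda K$ and $R_{c-1}=\min\{R_c+e_co_c,\ H(d_{c-1})\}$ for $c=L,\dots,1$.
3. For $0\le c\le L$, let $Z_c=\rho\,p(K)(J-j_c)^+$, where $j_c$ counts the empty cells among $c+1,\dots,L$.
4. Let
$$G=\sum_{c=1}^M b_c-(M-L)\beta-\sum_{c=1}^L\bigl(e_c+R_c-\lambda K+o_cZ_c\bigr).$$
Put $W=G-G_0$, where $G_0$ is the value of $G$ when the left half is empty.
5. Apply Lemma 2 to $(\beta',W')$, blocking step $t<L$ when cell $L-t$ is occupied. Put $Q_c=q_{L-c}$ and $S_c=R_c+Z_c+Q_c$.
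6. For $1\le c\le L$, put $A_c=e_c+S_c-S_{c-1}$. If $B_c>0$, give probability $(A_c+B_c)/(2T)$ to the point $c-A_c/(A_c+B_c)$.

The right half is treated symmetrically.

The term $R$ absorbs the mass of occupied cells and provides slack in the incentive constraints. The term $Z$ reproduces $f_p$. The term $Q$ cancels the errors of the opposite half. The definition is not circular, because Steps 1–4 depend only on $n_1,\dots,n_M$.

**Lemma 3.** *For $(\lambda+4)n\le c\le L$,*
$$R_c=\lambda K+\sum_{c<k\le L}o_k.\tag{1}$$
*Moving one agent between the halves changes $\beta$ by at most $13$ and $W$ by at most $27M$. Moreover, $0\le\beta\le7n$ and $|W|\le27Mn$.*

*Proof.* In the stated range, $H(d_c)\ge d_c-n\ge(\lambda+1)n$. The cap in Step 2 therefore has no effect, which gives (1). In $\beta=\sum_{c=1}^L(2-e_c-B_c)$, every term lies in $[0,2]$, and the terms with $c\ge3n$ equal $o_c$. Hence $0\le\beta\le7n$.

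Now move one agent. Each $d_c$ changes by at most $2$. So $e_c$ changes by at most $2/n$, and only for $c<3n$. At most one $o_c$ changes. The total absolute changes of the sequences $(e_c)$, $(B_c)$ and $(e_co_c)$ are thus at most $6$, $7$ and $7$. It follows that $\beta$ and each $b_c$ change by at most $13$.

The initial value $R_L$ changes by $\lambda$, and each cap changes by at most $2$. By the recursion, each $R_c$ changes by at most $\lambda+7$. So $R_c-\lambda K$ changes by at most $2\lambda+7$, and by at most $1$ in the range of (1).

Finally, write $\sum o_cZ_c=\rho\,p(K)F$, where $F=\sum o_c(J-j_c)^+\le nJ$. The number $F$ changes by at most $J+n$, and $p(K)$ by at most $2/n$. Hence $\sum o_cZ_c$ changes by at most $4\rho J=M$.

Altogether, $G$ changes by at most
$$13M+13(M-L)+6+L+(\lambda+4)(2\lambda+7)n+M\le27M.$$
The bound on $|W|$ follows by filling the left half one agent at a time. ∎

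### 4.4 Proof of Theorem 1

By Lemma 3, Step 5 uses $\sigma\le121\rho n$, so $2000\sigma/J\le\frac12$. For $c\le L/2$ we have $Z_c=Q_c=0$. For $L/2<c\le L$ we have $e_c=1$, and (1) holds.

Define
$$a_c=T-e_c-S_c\quad(0\le c\le L),\qquad a_c=T-S_L\quad(L<c\le M).$$
Extend both sequences by $a_{2M+1-c}=b'_c$ and $b_{2M+1-c}=a'_c$. We first bound the cell weights and then verify the conditions of Lemma 1.

**Cell weights.** We always have $0\le R_c\le H(d_c)$.

If cell $c$ is occupied, then $d_{c-1}\ge d_c+1$, so $H(d_{c-1})\ge H(d_c)+e_c$. Hence $R_{c-1}=R_c+e_c$. Since $Z$ and $Q$ do not change across this cell, $A_c=B_c=0$.

If cell $c$ is empty, then $H(d_{c-1})=H(d_c)-e_c$, so $0\le R_c-R_{c-1}\le e_c=B_c$. Also $0\le Z_c-Z_{c-1}\le\rho$ and $|Q_c-Q_{c-1}|\le\frac12$, and these two differences vanish unless $e_c=1$.

In both cases,
$$\tfrac12B_c\le A_c\le(\rho+3)B_c.\tag{2}$$

**Condition 1.** By symmetry it suffices to take $c\le M$. The required dependence holds by construction. The monotonicity of $b_c$ is immediate, because $e_k$ and $B_k$ are nonincreasing in $n_1,\dots,n_k$.

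For $a_c$, first let $c\le L$, and move an agent from a cell $\le c$ to a cell $k>c$. This weakly increases $K$, each $d_i$ with $i\ge c$, and each $o_i$ with $i>c$. Hence $e_c$, $R_c$ and $Z_c$ weakly increase. This settles $c\le L/2$, where $Q_c=0$. For $c>L/2$ there are three cases.

- If $k>M$, then $R_c$ increases by $\lambda$. By linearity and Lemmas 2 and 3, $Q_c$ changes by at most $136(13+27M/J)\le\lambda$.
- If $k\le L$ and cell $k$ was empty, then $R_c$ increases by $1$, while $Q_c$ changes by at most $\frac12$.
- Otherwise $Q_c$ does not change.

Thus $S_c$ does not decrease, and $a_c$ does not increase. The statement for $S_L$ also covers $L<c\le M$.

**Condition 2.** Since $H(d_0)=0$, we have $S_0=0$, and so $b_0-a_0=-T$. The other end is symmetric. Substitution gives
$$\mu_c=B_c+A_{c+1}\quad(0\le c\le L),\qquad \mu_c=0\quad(L<c<M),$$
where $A_{L+1}=0$. These numbers are nonnegative by (2). At the centre, $S_L=\lambda K+\rho Jp(K)+\beta'$ gives
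$$\mu_M=2T-4L+\beta+\beta'-S_L-S'_L=2T-4L-\lambda n-\rho J=0.$$

**Condition 3.** Along the empty cells, $j_c$ takes the values $0,1,2,\dots$ once each. Also $\sum_{c=1}^LQ_c=W'$. Therefore
$$\sum_{c=1}^M(a_c+b_c)=MT-M\lambda K-\rho\,p(K)\Bigl(\tfrac{J(J+1)}2+(M-L)J\Bigr)+(M-L)(\beta-\beta')+G-W'.$$
Add the mirror identity. The result is independent of the profile, because $K+K'=n$, $p(K)+p(K')=1$ and $G-W=G'-W'=G_0$.

**Strategyproofness.** Lemma 1 yields a strategyproof lottery with masses $A_c/(2T)$ and $B_c/(2T)$ at the left and right ends of cell $c$, and symmetrically in the right half. Step 6 merges each such pair at its mean. By convexity, this weakly lowers $\mathbb E|Y-t|$ for every $t$. It leaves the value unchanged when $t$ lies in an occupied cell. So truthful utilities are preserved, and utilities from misreports do not increase.

**Ex-post fairness.** By (2), every possible outcome lies in an empty cell, at distance at least $1/(\rho+4)$ from both of its ends. Hence $\alpha$-IFS holds with
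$$\alpha=2M(\rho+4)/n=8\rho(\rho+4)\lambda^2=O(\epsilon^{-4}).$$

**Expected utilities.** The left half has total weight $b_M+S_L\ge(\rho\,p(K)+7)J$, and the right half satisfies the mirror bound. Also $2T\le(\rho+17)J$. On the original scale, every outcome is within $1/(2\rho)$ of its endpoint. An agent with expected utility $u$ under $f_p$ therefore receives at least
$$\frac{\rho u+7}{\rho+17}-\frac1{2\rho}\ \ge\ \frac{\rho u}{\rho+17}\ \ge\ \frac u{1+\epsilon}.$$
The mechanism uses only the counts $n_c$, so it is anonymous. ∎

## 5 Unanimous Fair Share

We now show that the constant guarantee does not extend to groups.

**Theorem 2.** *If a strategyproof mechanism for $n\ge2$ agents satisfies $\alpha$-UFS ex post, then $\alpha>(\ln n)/16$. The same bound holds for $\alpha$-PF.*

The idea is that strategyproofness extends the protection of a co-located group to agents who merely *could* gather at one point. Repeating this at every scale lets $n$ agents exclude an interval of order $\log n$ times their total entitlement.

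Rescale the domain to $[0,\Lambda]$, where $\Lambda=\alpha n$. Call a mechanism *admissible* if it is strategyproof and satisfies $\alpha$-UFS ex post. Call a set *clear* at a profile if the facility lies in it with probability zero. Then $k$ agents at $s$ make $(s-k,s+k)$ clear. All mechanisms in this section are admissible.

### 5.1 Tangent Lines

The *line* of agent $i$ at a profile is the affine function
$$\ell_i(t)=\mathbb E[\operatorname{sgn}(x_i-Y)(t-Y)].$$
Its slope lies in $[-1,1]$. It satisfies $\ell_i(t)\le\mathbb E|Y-t|$, with equality at $t=x_i$. For $x_i\le x_j$,
$$\ell_j(t)-\ell_i(t)=2\,\mathbb E\bigl[(t-Y)\mathbf 1[x_i<Y<x_j]\bigr].\tag{3}$$
In particular, agents separated by a clear interval have the same line.

Fix all reports but one, and let $\ell^z$ be the remaining agent's line when it reports $z$. Strategyproofness gives
$$\ell^z(z)=\max_{z'}\ell^{z'}(z).\tag{4}$$
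So $z\mapsto\ell^z(z)$ is locally Lipschitz, and its derivative equals the slope of $\ell^z$ almost everywhere. We call any family of affine functions with these two properties an *envelope family*. The notion is local in $z$ and is preserved by finite linear combinations.

The next lemma says that agents who share a line influence it additively. It is proved in Appendix B.

**Lemma 4.** *Let two agents range over disjoint compact intervals $[s_0,s_1]$ and $[z_0,z_1]$, with all other reports fixed. If the interval between them is always clear, their common line satisfies*
$$\ell(s_0,z_0)+\ell(s_1,z_1)=\ell(s_0,z_1)+\ell(s_1,z_0).$$

To prove that an interval is clear, we move one agent, called the *marker*, across it.

**Lemma 5.** *Fix agent $i$ at $s$, and fix all other agents except a marker at $z\in(s,Z]$. If the lines of agent $i$, indexed by $z$, form an envelope family, then $[s,z]$ is clear for every such $z$.*

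*Proof.* The marker's lines form an envelope family, and hence so do the differences (3). Thus
$$V(z)=2\,\mathbb E[(z-Y)\mathbf 1[s<Y<z]]$$
is locally Lipschitz, with $V'(z)=2\Pr[s<Y<z]$ almost everywhere. Since $|z-Y|\ge1$, we have $V'\le V$. For $z<s+2$, the entitlements of the two agents give $V(z)=0$. As $e^{-z}V(z)$ is nonnegative and nonincreasing, $V$ vanishes throughout. ∎

Our first application replaces co-location by proximity.

**Lemma 6.** *Let agents $1,\dots,k$ be at $x_1\le\dots\le x_k\le x_1+1$, with ties among them only at $x_1$. If a further agent is at $Z\in[x_1,x_1+k-1]$, then $[x_1,Z]$ is clear, whatever the other reports are.*

*Proof.* We use induction on $k$. Individual entitlements suffice if $Z\le x_k+1$, which includes all cases with $k\le2$. UFS suffices if $x_k=x_1$. So assume that $x_{k-1}<x_k<Z-1$.

Use the further agent as a marker at any $z\in(x_1,Z]$, and consider two moves.

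1. Agent $k$ moves to $Z-1$.
2. Agents $2,\dots,k-1$ move to $x_1$, one at a time and in this order.

At every combination of stages of these moves, the induction hypothesis makes the interval from $x_1$ to agent $k$ clear. Apply Lemma 4 to agent $k$ and each agent in the second move, and sum. The line of agent $1$ then satisfies
$$\ell_{00}=\ell_{10}+\ell_{01}-\ell_{11},$$
where the indices record which moves have been completed.

In the three profiles on the right, $[x_1,z]$ is clear. After the first move, this follows from the induction hypothesis and $z\le (Z-1)+1$. After the second move, it follows from UFS. So each of these three lines is the marker's own line, and $\ell_{00}$ is an envelope family in $z$. Lemma 5 completes the proof. ∎

### 5.2 Sealed Vectors

Let $g\in(0,\infty)^m$, where $m\le n-1$. A tuple $y_0<\dots<y_m$ in $(0,\Lambda)$ *fits* $g$ if $y_i-y_{i-1}<g_i$ for all $i$. We call $g$ *sealed* if, under every admissible mechanism, any $m+1$ agents at a fitting tuple make $[y_0,y_m]$ clear, whatever the other reports are.

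Vectors with all entries at most $1$ are sealed. Reversal preserves sealedness, as we may reflect the mechanism. So does concatenation, as long as there are at most $n-1$ entries. By Lemma 6, the vector
$$\pi_a=(1/a,\dots,1/a,\ a-1)$$
with $a+1$ entries is sealed for $2\le a\le n-2$. For $a\in\{0,1\}$, let $\pi_a$ consist of $a+1$ ones.

The key lemma allows us to append a gap by checking each agent separately, with a different witness for each.

**Lemma 7.** *Let $m\le n-2$, let $g\in(0,\infty)^m$ be sealed, and let $\gamma>0$. Suppose that for each $a\in\{0,\dots,m\}$ there is a sealed $w^a\in(0,\infty)^{m+1}$ whose first $m$ entries also form a sealed vector, and*
$$\sum_{i>a}w^a_i\ \ge\ \sum_{i>a}g_i+\gamma.$$
*Then $(g,\gamma)$ is sealed.*

*Proof.* Choose $m+1$ agents and a marker, and fix all other reports. Let $\mathcal C$ be the set of $(m+1)$-tuples that fit some sealed vector. For $y\in\mathcal C$, let $\Psi^z(y)$ be the common line of the chosen agents when the marker is at $z$.

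*Additivity.* The set $\mathcal C$ is open. It is preserved by shrinking gaps and by translation within $(0,\Lambda)$. Hence $\mathcal C$ and each slice $\mathcal C\cap\{y_a=u\}$ are connected.

By Lemma 4, $\Psi^z$ is a sum of one-variable functions on every sufficiently small box in $\mathcal C$. So the germ at $u$ of $s\mapsto\Psi^z(s,y_{-a})-\Psi^z(y)$ is locally constant in $y$ on the slice, and is therefore constant on it. At nearby values of $u$, these germs agree up to additive constants. They thus define a function $\Psi_a^z$ on $(0,\Lambda)$. The difference $\Psi^z(y)-\sum_a\Psi^z_a(y_a)$ is locally constant on $\mathcal C$. After absorbing its value,
$$\Psi^z(y)=\sum_a\Psi^z_a(y_a)\qquad(y\in\mathcal C).\tag{5}$$

*Using the witnesses.* Let $x$ fit $g$, and let $x_m<z<\min(x_m+\gamma,\Lambda)$. Let $\mathcal O_z$ consist of the tuples $y\in\mathcal C$ for which $(y,z)$ fits a sealed vector. This condition is open in $(y,z)$. Choose $y^*\in\mathcal O_z$ with all coordinates in $(x_m,z)$, by placing them very close to $z$.

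For each $a$ and each $u\in[x_a,y^*_a]$, some tuple in $\mathcal O_z$ has $a$th coordinate $u$. Indeed, $z-u<\sum_{i>a}w_i^a$, so we can make the later gaps proportional to the corresponding entries of $w^a$ and the earlier gaps very small.

By openness and compactness, $[x_a,y_a^*]$ splits into finitely many intervals with the following property. The endpoints of each are the $a$th coordinates of two tuples in $\mathcal O_z$ that agree in all other coordinates. Telescoping (5) gives tuples $y^1,\dots,y^r\in\mathcal O_z$ and signs $\theta_j$ such that
$$\Psi^{z'}(x)=\sum_{j=1}^r\theta_j\Psi^{z'}(y^j)\qquad\text{for all }z'.$$

For $z'$ near $z$, every $y^j$ lies in $\mathcal O_{z'}$, so $\Psi^{z'}(y^j)$ is the marker's line. Hence $\Psi^{z'}(x)$ is an envelope family near $z$. Since $z$ was arbitrary, Lemma 5 shows that $[x_m,z]$ is clear. ∎

### 5.3 Proof of Theorem 2

Put $\kappa(m)=\frac18\ln(2m)$ and $f(m)=m\kappa(m)$, with $f(0)=0$. For $0\le j\le m$, the inequality $j\ln(m/j)\le m-j$ gives
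$$f(j)\ge j\kappa(m)-(m-j)/8.\tag{6}$$

**Lemma 8.** *For $1\le m\le n-1$ there is a sealed vector $g^{(m)}$ with $m$ entries and sum $f(m)$. For each $0\le a\le m$, deleting its first $a$ entries, or its last $a$ entries, leaves a sum of at most*
$$(m-a)\kappa(m)+\min(a/2,\ m/8).\tag{7}$$

*Proof.* We use induction on $m$, writing $\kappa=\kappa(m)$. If $\kappa\le1$, take all entries equal to $\kappa$.

Otherwise $m>1490$. Put $m_1=\lfloor(m-2)/2\rfloor$ and $m_2=\lceil(m-2)/2\rceil$, and define
$$h=(g^{(m_1)},g^{(m_2)}),\qquad 2\gamma=f(m)-f(m_1)-f(m_2),\qquad g^{(m)}=(\gamma,h,\gamma).$$
We have $\kappa(m_i)\le\kappa-\frac18\ln2$ and
$$0<2\gamma\le2\kappa+\frac m8\ln\frac{2m}{m-3}\le\frac m{10}.$$

For $0\le a\le m-2$, let $\tau_a=\sum_{i>a}h_i+\gamma$. The induction hypothesis gives
$$\tau_a-(m-2-a)\kappa\ \le\ \min\Bigl(\frac a2,\frac m{16}\Bigr)+\frac m{20}-\frac{(m-2-a)\ln2}8.$$
If $a\le m/4$, the subtracted term is at least $m/16$. If $a>m/4$, the right side is at most $9m/80$. In either case,
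$$\tau_a\le(m-2-a)\kappa+\min(a/2,\ m/8)-m/80.\tag{8}$$
This inequality and its mirror image imply (7).

It remains to prove that $g^{(m)}$ is sealed. We apply Lemma 7 to $h$, with witnesses
$$w^a=(\pi_a,\ g^{(m-3-a)},\ 1)\quad(a\le m-3),\qquad w^{m-2}=\pi_{m-2},$$
where $g^{(0)}$ is empty. Each witness is sealed and stays sealed when its last entry is removed. By (6),
$$\sum_{i>a}w_i^a\ \ge\ a-1+f\bigl((m-3-a)^+\bigr)\ \ge\ (m-2-a)\kappa+\frac{7a}8-\kappa-\frac{11}8.$$
This is at least $\tau_a$ by (8), because $m/80\ge\kappa+11/8$.

Hence $(h,\gamma)$ is sealed, and by symmetry so is $(\gamma,h)$. The two resulting clear intervals together cover the span of any tuple that fits $(\gamma,h,\gamma)$. ∎

Suppose now that $\Lambda\le f(n-1)$. Choose $0<\delta<\min(1,\Lambda/2)$, and place the agents from $\delta$ to $\Lambda-\delta$ with gaps proportional to $g^{(n-1)}$. By Lemma 8 their span is clear. The entitlements of the two extreme agents clear the rest of the domain, which is impossible. Therefore
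$$\alpha n>\frac{(n-1)\ln(2n-2)}8\ge\frac{n\ln n}{16}.$$
This proves Theorem 2. ∎

## 6 Discussion

Among IFS, UFS and PF, only IFS can be guaranteed ex post within a constant factor under strategyproofness in expectation. Randomization can protect every individual in every outcome, at an arbitrarily small cost in expected utility relative to the mechanism of [7]. It cannot make that protection proportional to group size.

Two quantitative questions remain. First, the constant in Theorem 1 is not optimized and exceeds $10^{14}$, so the mechanism establishes feasibility but is not practical. Second, the best factor for UFS and PF lies between $\Omega(\log n)$ and $O(n)$, and we have no sublinear upper bound.

## Appendix A: Proof of Lemma 2

We follow a fixed plan on a clock that stops at blocked steps. Each blocked step adds an unwanted term to the sum, which we cancel with a later bump.

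**The plan.** Let $h(j)=(1-j/J)^2(\beta+\xi j/J)$ for $0\le j\le J$, and let $h(j)=0$ for $j>J$. Choose $\xi$ so that $\sum_jh(j)=W$. The coefficient of $\xi$ in this sum is $(J^2-1)/(12J)\ge J/16$, and that of $\beta$ is at most $J$. Hence $|\xi|\le16\sigma$. With $\eta=34\sigma/J^2$, differentiation gives
$$|h(j+1)-h(j)|\le\eta(J-j)^+,\qquad |h(j)|\le\tfrac\eta2\bigl((J-j)^+\bigr)^2.$$

**The bumps.** For an integer $D\ge2$, let $\psi_D(y)=6y(D-y)/(D^3-D)$ for integers $0\le y\le D$, and let $\psi_D(y)=0$ otherwise. Then $\sum_y\psi_D(y)=1$ and
$$|\psi_D(y+1)-\psi_D(y)|\le\frac6{D^2},\qquad |\psi_{D+1}(y)-\psi_D(y)|\le\frac{12}{D^2}.$$
For the second bound, the difference for $1\le y\le D$ equals
$$\frac{6y(3y-2D-1)}{(D-1)D(D+1)(D+2)}.$$
The first bound implies $\psi_D(y)\le3/D$ and $\psi_D(y)\le6(D-y)^+/D^2$.

**The rule.** Let $k_t$ count the blocked steps before $t$, and put
$$j_t=t-k_t,\qquad D_t=J+12(k_t+1)-j_t\le2J.$$
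Define
$$q_t=h(j_t)-\sum_{\substack{s<t\ \text{blocked}\\ D_s>12}}q_s\,\psi_{D_s}(j_t-j_s).$$
This rule is linear and uses only the earlier steps. It satisfies $q_0=\beta$ and property 2.

The bump of the $i$th blocked step ends when the clock $j$ reaches $J+12i$. Call it *active* at time $t$ if $i\le k_t$ and its remaining length $D_t-12(k_t+1-i)$ is positive. If $D_t\le12$, no bump is active and $j_t\ge J$, so $q_t=0$. This includes all $t\ge2J$. If $D_t>12$, at most $D_t/12$ bumps are active.

**The sum.** Along the unblocked steps, $j_t$ takes each nonnegative integer value once. Along the unblocked steps after a blocked step $s$, so does $j_t-j_s$. Hence
$$\sum_{t\text{ unblocked}}q_t=W-\sum_{s\text{ blocked}}q_s,$$
which completes property 1.

**Size.** We show by induction that $|q_t|\le\eta D_t^2$ whenever $D_t>12$. The plan contributes at most $\eta D_t^2/2$. Each active bump contributes at most $6\eta D_t$, so together they contribute at most $\eta D_t^2/2$. This proves the claim, and so $|q_t|\le4\eta J^2=136\sigma$.

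In one step, the plan changes by at most $\eta J$, and each active bump changes by at most $6\eta$. The total is at most $2\eta J=68\sigma/J$. This proves property 3.

**Sensitivity.** Block one more step $s_0$, and mark the new run with tildes. The runs agree up to time $s_0$. For $t>s_0$,
$$\tilde j_t=j_t-1,\qquad \tilde D_t=D_t+13.$$
If $\tilde D_t\le12$, both values vanish. Otherwise we show by induction that $|\tilde q_t-q_t|\le27\eta\tilde D_t$.

The plan changes by at most $\eta\tilde D_t$, and the new bump contributes at most $6\eta\tilde D_t$. Any other bump matters only if it is active in the new run.

- A bump started before $s_0$ has its argument shifted by one, so it changes by at most $6\eta$.
- A bump started at $s>s_0$ keeps its argument. The change in its coefficient contributes at most $27\eta\tilde D_s\cdot3/\tilde D_s=81\eta$. The change in its length contributes at most $13\cdot12\,\eta=156\eta$. The latter term is absent if $D_s\le12$, since then $q_s=0$.

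The total change is at most $(7+237/12)\eta\tilde D_t\le27\eta\tilde D_t$, which proves the claim. Finally, $27\eta\tilde D_t\le54\eta J\le2000\sigma/J$, giving property 4. ∎

## Appendix B: Proof of Lemma 4

By reflection, assume that $s_1<z_0$, and put $\delta=z_0-s_1$. Divide $[s_0,s_1]$ into steps of length $h$. For one step $[s,s+h]$, let
$$E^z=\ell(s+h,z)-\ell(s,z).$$
Applying (4) to the first agent gives $E^z(s)\le0\le E^z(s+h)$. Therefore
$$E^z(t)=v(z)(t-r(z))\qquad\text{with } v(z)\ge0,\quad r(z)\in[s,s+h].$$

The lines are also those of the second agent, so $(E^z)$ is an envelope family. Put $w(z)=E^z(z)/(z-s)$. This function is Lipschitz, and almost everywhere
$$0\le w'(z)=\frac{v(z)(r(z)-s)}{(z-s)^2}\le\frac{h\,v(z)}{\delta^2}.$$
Moreover, for $t\in[0,\Lambda]$,
$$|E^z(t)-w(z)(t-s)|=\frac{v(z)(r(z)-s)\,|t-z|}{z-s}\le\frac{h\Lambda\,v(z)}\delta.$$
Combining these bounds gives
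$$|E^{z_1}(t)-E^{z_0}(t)|\le h\Lambda\left(\frac{v(z_0)+v(z_1)}\delta+\frac1{\delta^2}\int_{z_0}^{z_1}v\right).$$

For each $z$, the values $v(z)$ over all steps add up to a difference of two slopes, which is at most $2$. Summing over the steps therefore bounds the mixed difference of $\ell$ at $t$ by $O(h)$. Letting $h\to0$ proves the lemma. ∎
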